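# An Excluded-Minor Theorem for Büchi Complementation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Complementing a Büchi automaton with $n$ states can require $2^{\Omega(n\log n)}$ states, as first shown by a family of automata due to Michel. For several restricted classes, among them the weak, semi-deterministic, elevator, and finitely ambiguous automata, specialized constructions reduce the cost to $2^{O(n)}$.

We show that Michel's automata are the only obstruction to such a bound. We define minors of Büchi automata with transition-based acceptance, and prove that an $n$-state automaton with no Michel minor on more than $k$ states has a complement with at most $2^n+(6k+12)^n$ states. For all $1\le k\le n$, some such automaton requires $(k/2e)^n$ states. Thus a minor-closed class either has complements with $2^{O(n)}$ states or requires $n!$ states for every $n$. The $2^{O(n)}$ bound covers the four classes above, and also all automata whose run DAGs exclude a fixed graph as a minor. If a Michel automaton is excluded under a more liberal notion of minor, as it is in those four classes, the complement can also be made deterministic in the limit with $2^{O(n)}$ states.

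## 1. Introduction

To verify a system against a specification given as a nondeterministic Büchi automaton, one intersects the system with a complement of the specification and tests for emptiness. The size of the complement governs the cost of this procedure. On finite words, the subset construction gives a complement with $2^n$ states. On infinite words, the complement must also certify that every run eventually stops accepting, and this certificate can cost much more than the subset.

The worst case is well understood. Büchi proved closure under complementation [Büc62], Safra gave a construction with $2^{O(n\log n)}$ states [Saf88], and Michel exhibited automata for which a factorial number of states is necessary [Mic88, Löd99]. The rank-based construction of Kupferman and Vardi [KV01], refined in [FKV06, Sch09], meets Yan's lower bound of roughly $(0.76n)^n$ [Yan08]. Fogarty, Kupferman, Wilke, and Vardi [FKWV13] unified this construction with the slice-based one of [KW08]. They showed that a pruned rejecting run DAG settles into finitely many *pipes*, which can be given the odd ranks, while the nodes between them are given the even ranks. At the same cost, this yields a complement that is deterministic in the limit, a property needed in probabilistic verification [CY95].

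Many automata avoid the worst case. Complements with $2^{O(n)}$ states are known for weak automata [MH84], reverse-deterministic automata [FV12], semi-deterministic automata [BHS+16], finitely ambiguous automata [Rab18, FLT+23], and elevator automata [HLŠ22, HLL+23]. Current tools rely on such classes, which contain most of the automata met in practice [AHH+26, AHL+26]. A small maximal rank also gives a small complement [GKSV03], although even weak automata can have linear rank. All of these are sufficient conditions. They do not tell us what an automaton must contain if its complement is large, or how far the list of classes can be extended.

In this paper we answer both questions, in the form that the excluded-grid theorem [RS86] takes for treewidth. An automaton $\mathcal B$ is a *minor* of $\mathcal A$ if the letters of $\mathcal B$ can be represented by words, and its transitions by paths of $\mathcal A$, so that acceptance marks and disjointness are preserved. The *Michel number* $\mu(\mathcal A)$ is the size of the largest Michel automaton that is a minor of $\mathcal A$. We prove that every $n$-state automaton has a complement with at most
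$$2^n+(6\mu(\mathcal A)+12)^n$$
states (Theorem 4.7), and that the linear dependence of the base on $\mu$ is optimal in the worst case (Theorem 3.4). A dichotomy follows: a minor-closed class has complements with $2^{O(n)}$ states if it omits some Michel automaton, and requires $n!$ states otherwise (Theorem 5.2). The five classes listed above all have Michel number $0$. Automata with planar run DAGs have Michel number at most $4$, and can lie outside all five.

The proof develops the view of [FKWV13] that ranks describe positions relative to a few infinite paths. In place of the pipes, we take a maximum family of disjoint non-accepting paths. We then consider all connections between these paths that the automaton can produce on *any* word that preserves them. If these connections contain no large Michel automaton, Menger's theorem shows that only $O(\mu+1)$ choices per state matter. The complement is the rank-based automaton restricted to the resulting level rankings. The ranks themselves may still be as large as $2n$.

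Finally, we ask whether determinism in the limit remains affordable. Let $\kappa(\mathcal A)\ge\mu(\mathcal A)$ be the Michel number obtained when disjointness is dropped from the definition of a minor. It, too, is $0$ for the five classes. We prove that $\mathcal A$ has a deterministic-in-the-limit complement with $(\kappa(\mathcal A)+2)^{O(n)}$ states (Theorem 6.5).

## 2. Preliminaries

A *nondeterministic Büchi automaton* (NBW) is a tuple $\mathcal A=\langle\Sigma,Q,Q^{in},\Delta\rangle$, where $\Delta\subseteq Q\times\Sigma\times\{0,1\}\times Q$. We write $n=|Q|\ge1$, and place no bound on the finite alphabet $\Sigma$. The third component of a transition is its *mark*. A run starts in $Q^{in}$, and is accepting if it has infinitely many marks $1$. A set of accepting states is expressed by marking the transitions that leave it; all complements we construct have this form. An NBW is *deterministic in the limit*, or *semi-deterministic*, if every state reachable from a transition marked $1$ has at most one transition on each letter.

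The mark of a path is the largest mark on it, or $0$ if the path is empty. A transition or finite path is *accepting* if its mark is $1$. A transition or path is *quiet* if its mark is $0$. We write $p\xrightarrow{u}_b q$ if there is a path from $p$ to $q$ on the word $u$ with mark $b$, and $\rho(S,u)$ for the set of states reached from $S$ on $u$. A set $X$ is *reachable* if $X\subseteq\rho(Q^{in},u)$ for some $u$. Two paths on the same word are *disjoint* if they are in different states at every position, including the first and the last.

**Marked Graphs:** A *marked graph* is a finite directed graph with edges of the form $p\to_b q$, where $b\in\{0,1\}$. By a *component* we mean a strongly connected component, possibly trivial. It is *accepting* if it contains an accepting edge. The graph is *rejecting* if it has no accepting component, or equivalently no accepting simple cycle. Subgraphs retain all vertices unless they are called induced.

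A real function $f$ on the vertices *respects* an edge $p\to_b q$ if $f(p)\ge f(q)$, with strict inequality when $b=1$. The edges respected by a function form a rejecting subgraph. Conversely, for a rejecting graph $P$ with $m$ vertices, let $r_P(p)=2h+1$, where $h$ is the largest number of accepting edges on a walk from $p$. Then $r_P$ is odd and at most $2m-1$, and
$$r_P(p)\ge r_P(q)+2b\qquad\text{for every edge }p\to_b q\text{ of }P.\tag{1}$$

**Rank-Based Complementation:** The *run DAG* of $\mathcal A$ on $w=\sigma_0\sigma_1\cdots$ has a node $\langle q,i\rangle$ on level $i$ for every $q\in\rho(Q^{in},\sigma_0\cdots\sigma_{i-1})$. Its edges from level $i$ to level $i+1$ are the transitions on $\sigma_i$, with their marks.

A *level ranking* is a partial function $f\colon Q\to\{0,\dots,2n\}$, and $even(f)$ is the set of states with an even rank. We say that $f'$ *follows* $f$ under $\sigma$ if:

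- $\operatorname{dom}f'=\rho(\operatorname{dom}f,\sigma)$, and
- every transition $\langle q,\sigma,b,q'\rangle$ with $q\in\operatorname{dom}f$ satisfies $f'(q')\le f(q)$, strictly when $b=1$ and $f(q)$ is odd.

A *ranking* of the run DAG is a sequence of level rankings, one for each level from some point on, whose domains are those levels and each of which follows the previous one. It is *odd* if every infinite path is eventually trapped in an odd rank. Oddness is checked by the *cut-point rule*. An obligation set $O$ starts empty, and on moving to $f'$ under $\sigma$ it becomes $even(f')$ if $O=\emptyset$, and $\rho(O,\sigma)\cap even(f')$ otherwise.

**Lemma 2.1** ([KV01, MH84]). *A ranking is odd iff its obligation set is empty infinitely often. If the run DAG on $w$ has an odd ranking, then $w\notin L(\mathcal A)$.*

As in [FKV06], the complement may wait before it starts to guess ranks.

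**Definition 2.2.** For a set $\mathcal R$ of level rankings, the NBW $\mathcal A_{\mathcal R}$ has two stages.

- The first stage has the states $S\subseteq Q$, of which $Q^{in}$ is initial. On $\sigma$, it moves to $\rho(S,\sigma)$, or to any $\langle f,\emptyset\rangle$ with $f\in\mathcal R$ and $\operatorname{dom}f=\rho(S,\sigma)$.
- The second stage has the states $\langle f,O\rangle$ with $f\in\mathcal R$ and $O\subseteq even(f)$. On $\sigma$, it chooses an $f'\in\mathcal R$ that follows $f$, and updates $O$ by the cut-point rule. The states with $O=\emptyset$ are accepting.

By Lemma 2.1, $\mathcal A_{\mathcal R}$ complements $\mathcal A$ provided that the run DAG of every rejected word has an odd ranking with all its level rankings in $\mathcal R$.

## 3. Minors of Automata

**Definition 3.1.** An NBW $\mathcal B$ is a *minor* of an NBW $\mathcal A$ if there are

- an injection $\iota$ from the states of $\mathcal B$ to those of $\mathcal A$ that maps the initial states onto a reachable set,
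- a nonempty word $h(\sigma)$ for every letter $\sigma$ of $\mathcal B$, and
- for every transition $\langle p,\sigma,b,q\rangle$ of $\mathcal B$, a path of $\mathcal A$ from $\iota(p)$ to $\iota(q)$ on $h(\sigma)$ with mark $b$,

such that disjoint transitions on the same letter are assigned disjoint paths. If we drop this last requirement, $\mathcal B$ is a *loose minor* of $\mathcal A$.

Substituting paths for transitions preserves marks and reachability, and for minors it also preserves disjointness. Hence both relations are transitive.

The *Michel automaton* $\mathcal M_k$ has the states $1,\dots,k$, all initial, and a letter $(i,j)$ for all $1\le i,j\le k$. On the letter $(i,j)$ every state has a quiet self-loop, and there is an accepting transition from $i$ to $j$. A word is accepted iff the letters that occur infinitely often, read as edges, contain a cycle. This is the transition-based form of the automaton in [Mic88], in which the moves between states pass through one additional accepting state.

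Let $\mu(\mathcal A)$ be the largest $k$ such that $\mathcal M_k$ is a minor of $\mathcal A$, or $0$ if there is none. Define $\kappa(\mathcal A)$ in the same way with loose minors. Then $\mu(\mathcal A)\le\kappa(\mathcal A)\le n$. Explicitly, $\mu(\mathcal A)\ge k$ iff there is a reachable set $K$ of $k$ states such that, for all $p,q\in K$, some word carries both

- pairwise disjoint quiet loops at the states of $K$, and
- an accepting path from $p$ to $q$ that is disjoint from the loops at $K\setminus\{p,q\}$.

**Example 3.2.** We have $\mu(\mathcal A)=0$, and equivalently $\kappa(\mathcal A)=0$, iff no reachable state has a quiet loop and an accepting loop on the same word. Two such loops cannot lie in a deterministic or reverse-deterministic component. Nor can they lie in an inherently weak component, where all cycles are accepting or none is. Thus $\kappa=0$ for reverse-deterministic automata and for elevator automata, whose components are deterministic or inherently weak. The latter include the weak and the semi-deterministic automata. Two such loops also give some word uncountably many accepting runs, so $\kappa=0$ for finitely, and even countably, ambiguous automata.

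**Example 3.3.** Let $K$ witness $\mu(\mathcal A)\ge k$. Read a word that reaches $K$, followed by the words for all pairs $p\ne q$. The loops form $k$ disjoint paths in the run DAG. Every two of them are joined, in a separate time interval, by a path whose interior avoids all $k$. So the complete graph on $k$ vertices is a minor of the underlying undirected graph. Consequently, if all run DAGs of $\mathcal A$ exclude a fixed $t$-vertex graph as a minor, then $\mu(\mathcal A)<t$.

For instance, keep only the letters $(i,j)$ of $\mathcal M_n$ with $|i-j|=1$, where $n\ge2$. The run DAGs are planar, so $\mu\le4$. In contrast $\kappa=n$, as witnessed by a word that lists all these letters $n$ times.

The lower bound is Michel's argument, applied to several copies of his automaton.

**Theorem 3.4.** *Every complement of $\mathcal M_n$ has at least $n!$ states. For all $1\le k\le n$, there is an $n$-state NBW with $\mu\le\kappa\le k$ whose complements have at least $(k/2e)^n$ states.*

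*Proof.* The case $k=1$ is trivial, so let $k\ge2$. Divide the states of $\mathcal M_n$ into $\lceil n/k\rceil$ classes of nearly equal size. Each has between $k/2$ and $k$ states. Keep the letters $(i,j)$ with $i$ and $j$ in the same class. The states of a loose Michel minor lie in one class, so $\kappa\le k$.

For a choice $\theta$ of a linear order on every class, let the word $u_\theta$ list all pairs of consecutive states. Then $u_\theta^\omega$ is rejected. A complement therefore has a reachable state $s_\theta$ with an accepting loop on a positive power of $u_\theta$. If $s_\theta=s_\eta$ for $\theta\ne\eta$, the complement accepts a word that contains both $u_\theta$ and $u_\eta$ infinitely often. The letters of these two words contain a cycle, a contradiction. So the complement has at least $\prod_C|C|!\ge(k/2e)^n$ states, where $C$ ranges over the classes. For $k=n$, the product is $n!$. ∎

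## 4. Analyzing DAGs With Rays

We first prove two counting lemmas about marked graphs. One will bound the number of ways to rank a family of disjoint quiet paths. The other will bound the number of ranks needed by a node outside these paths.

### 4.1. Linked Sets

Let $H$ be a marked graph with $n$ vertices and a set $X$ of *terminals*. For $Y\subseteq X$, the *torso* $H_Y$ is the marked graph on $Y$ with an edge $p\to_b q$ whenever $H$ has a walk of positive length and mark $b$ from $p$ to $q$ with no interior vertex in $Y$. A set $K\subseteq X$ is *linked* if $H_K$ has the edge $p\to_1q$ for all $p,q\in K$. Throughout this subsection, we assume that no set of $k+1$ terminals is linked.

**Lemma 4.1.** *Let $z$ be a vertex and $K\subseteq X\setminus\{z\}$. Suppose that every $p\in K$ lies on a closed walk through $z$ that avoids $K\setminus\{p\}$, and that some accepting closed walk through $z$ avoids $K$. Then $K$ is linked.*

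*Proof.* Write all these walks as starting and ending in $z$. Given $p,q\in K$, follow the walk of $p$ from the last occurrence of $p$, then the accepting walk, and then the walk of $q$ up to the first occurrence of $q$. ∎

**Lemma 4.2.** *The torso $H_X$ has at most $(2k+5)^{|X|}$ maximal rejecting subgraphs.*

*Proof.* By induction on $Y\subseteq X$, we construct a set $\mathcal F_Y$ of at most $(2k+5)^{|Y|}$ functions on $Y$ such that every rejecting subgraph of $H_Y$ is respected by one of them. This suffices, since a maximal rejecting subgraph that is respected by $f$ consists of all the edges that $f$ respects. The case $Y=\emptyset$ is trivial. Let $v\in Y$ and $Y'=Y\setminus\{v\}$.

We claim that some set $S\subseteq Y'$ with $|S|\le k+2$ meets every accepting simple cycle of $H_Y$ through $v$, other than a self-loop. If no accepting closed walk passes through $v$, take $S=\emptyset$. Otherwise, let $W$ be such a walk, starting and ending in $v$. Apply Menger's theorem to the out-neighbors and in-neighbors of $v$ in $H_Y-v$. It gives either the required set $S$, or $k+3$ simple cycles through $v$, none a self-loop, that are disjoint outside $v$.

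Suppose we have these cycles, and fix an accepting edge of $W$. Take the segment of $W$ that contains this edge, begins at the last preceding visit to one of the cycles, and ends at the first subsequent visit. Close it through $v$, using parts of at most two of the cycles. The result is an accepting closed walk that meets the other $k+1$ cycles only in $v$. Choose a vertex other than $v$ on each of them. Expanding torso edges into walks of $H$ adds no vertex of $Y$, so the chosen vertices are linked by Lemma 4.1. This contradiction proves the claim.

Let $f\in\mathcal F_{Y'}$. The values $f(s)$, for $s\in S$, divide the real line into at most $2k+5$ *positions*: the values themselves and the open intervals that remain. For a position $I$, let $P_{f,I}$ consist of those edges of $H_Y$ that are respected by some extension of $f$ whose value at $v$ lies in $I$.

The graph $P_{f,I}$ is rejecting. Indeed, an accepting simple cycle in it must pass through $v$ and cannot be a self-loop, so it contains some $s\in S$. Let its edge into $v$ be respected with the value $t\in I$, and its edge out of $v$ with the value $t'\in I$. Following the cycle gives $t'\ge f(s)\ge t$ and $t'>t$. This is impossible for two values in one position.

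Let $\mathcal F_Y$ consist of the functions $r_{P_{f,I}}$. It remains to show that every rejecting subgraph $P$ of $H_Y$ lies in some $P_{f,I}$. Remove $v$ from $P$, and add an edge $p\to_{\max(b,c)}q$ for all edges $p\to_b v\to_c q$ of $P$ with $p,q\ne v$. This gives a rejecting subgraph of $H_{Y'}$, which is respected by some $f\in\mathcal F_{Y'}$. Each edge of $P$ between $v$ and $Y'$ confines the value at $v$ to a half-line. Since $f$ respects the added edges, these finitely many half-lines intersect pairwise, and so have a common point. If $I$ is its position, then $P\subseteq P_{f,I}$. ∎

Now fix a maximal rejecting subgraph $P$ of $H_X$ and a vertex $q\notin X$.

- The *offers* of $q$ are $2n$ and the numbers $r_P(x)-b$, for edges $x\to_b q$ of $H$ with $x\in X$.
- The *demands* of $q$ are $0$ and the numbers $r_P(y)+c$, for edges $q\to_c y$ of $H$ with $y\in X$.

A number is *admissible* for $q$ if, for some demand $d$, it is the least offer that is at least $d$.

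**Lemma 4.3.** *At most $2k+3$ numbers are admissible for $q$.*

*Proof.* Let $s_1<\dots<s_t$ be the admissible numbers, and let $j<t$. There is a demand in the interval $(s_j,s_{j+1}]$. Since $0\le s_j<2n$, there are edges $x\to_b q\to_c y$ with $x,y\in X$ and
$$s_j=r_P(x)-b<r_P(y)+c\le s_{j+1}.$$
By (1), the edge $x\to_{\max(b,c)}y$ of $H_X$ is not in $P$. By maximality, it forms an accepting cycle with a path of $P$ from $y$ to $x$, possibly of length zero. Expanding this cycle gives an accepting closed walk $W_j$ of $H$ through $q$. The terminals on $W_j$ are the vertices of that path. By (1), their $r_P$-values lie between $r_P(x)$ and $r_P(y)$, and hence in $[s_j,s_{j+1}]$.

If $t\ge2k+4$, then no two of the $k+2$ walks $W_1,W_3,\dots,W_{2k+3}$ share a terminal. Choose a terminal on each but the last. By Lemma 4.1, these $k+1$ terminals are linked, a contradiction. ∎

### 4.2. From Rays to Rankings

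Fix an NBW $\mathcal A$, and let $k=\mu(\mathcal A)$. For a reachable set $X$, an *$X$-loop* is a nonempty word together with pairwise disjoint quiet paths on it, one from $x$ to $x$ for each $x\in X$.

We define a marked graph $H^X$ with vertices $Q$ and terminals $X$. For states $p$ and $q$, at least one of which is in $X$, there is an edge $p\to_b q$ if the word of some $X$-loop carries a path from $p$ to $q$ with mark $b$ that is disjoint from the loops at $X\setminus\{p,q\}$.

**Lemma 4.4.** *The torso of $H^X$ on $X$ is the subgraph of $H^X$ induced by $X$. No set of $k+1$ terminals of $H^X$ is linked.*

*Proof.* Given a walk in $H^X$, concatenate the witnesses of its edges. We obtain an $X$-loop and a path with the same ends and mark as the walk. The path is disjoint from the loop at every terminal that the walk does not visit. This proves the first claim. It also shows that a linked set $K$ witnesses $\mu(\mathcal A)\ge|K|$. ∎

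**Definition 4.5.** A level ranking $f$ belongs to $\mathcal R(\mathcal A)$ if there are a reachable set $X\subseteq\operatorname{dom}f$ and a maximal rejecting subgraph $P$ of the torso of $H^X$ on $X$ such that

- $f(x)=r_P(x)$ for every $x\in X$, and
- $f(q)$ is admissible for $q$, with respect to $H^X$ and $P$, for every $q\in\operatorname{dom}f\setminus X$.

**Lemma 4.6.** *If $w\notin L(\mathcal A)$, then the run DAG on $w$ has an odd ranking with all its level rankings in $\mathcal R(\mathcal A)$.*

*Proof.* Choose a largest family $\pi_1,\dots,\pi_m$ of pairwise node-disjoint infinite quiet paths in the run DAG, starting on arbitrary levels. Here $0\le m\le n$. We call these paths the *rays*. Since $w$ is rejected, every infinite path has a quiet tail. By the choice of $m$, every infinite path therefore meets the rays infinitely often.

A *bridge of type* $\alpha\to_b\beta$ is a path of positive length and mark $b$ from a node of $\pi_\alpha$ to a node of $\pi_\beta$, with no interior node on a ray. Let $\bar x_i$ be the tuple of states of the rays on level $i$. We consider only levels from some $i_0\ge1$ on, chosen so that

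- all rays have started by level $i_0$,
- every tuple $\bar x_i$ with $i\ge i_0$ occurs infinitely often, and
- every type of bridge that starts on a level $i\ge i_0$ has bridges that start arbitrarily late.

For any $i,j\ge i_0$, the rays provide a word with disjoint quiet paths that lead from $\bar x_i$ to $\bar x_j$, coordinate by coordinate. We call this a *connection* from $i$ to $j$. It exists also when $j\le i$.

Let $X_i$ be the set of entries of $\bar x_i$, which we identify with $\{1,\dots,m\}$, and let $H^i=H^{X_i}$. A witness for an edge between terminals of $H^i$ can be preceded by a connection from $j$ to $i$ and followed by one from $i$ to $j$. This gives a witness for the same edge of $H^j$. By Lemma 4.4, all the graphs $H^i$ therefore have the same torso $D$ on $\{1,\dots,m\}$.

Appending a connection to a bridge shows that its type is an edge of $D$. The types of bridges form a rejecting subgraph of $D$, since an accepting cycle of types could be followed forever along rays and bridges. Extend this subgraph to a maximal rejecting subgraph $P$ of $D$, and write $r=r_P$.

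We now define the ranking $\mathbf r$. A node of $\pi_\alpha$ has rank $r(\alpha)$. For a node $z=\langle q,i\rangle$ outside the rays, consider all paths from $z$ that end at their first node on a ray. Let $d(z)$ be the largest value $r(\beta)+c$, where such a path has mark $c$ and ends on $\pi_\beta$. If there is no such path, let $d(z)=0$. Appending a connection shows that $d(z)$ is a demand of $q$ in $H^i$. Let $\mathbf r(z)$ be the least offer of $q$ in $H^i$ that is at least $d(z)$. Every level of $\mathbf r$ then belongs to $\mathcal R(\mathcal A)$.

To see that $\mathbf r$ is a ranking, consider an edge with mark $b$ from $z=\langle q,i\rangle$ to $z'=\langle q',i+1\rangle$.

1. *Both nodes are on rays.* The edge is a bridge, so $\mathbf r(z)\ge\mathbf r(z')+2b$ by (1).

2. *Only $z'$ is on a ray.* Then $\mathbf r(z)\ge d(z)\ge\mathbf r(z')+b$.

3. *Only $z$ is on a ray, say $\pi_\alpha$.* A connection from $i+1$ to $i$, followed by the letter $\sigma_i$, shows that $r(\alpha)-b$ is an offer of $q'$ in $H^{i+1}$. This offer is nonnegative. If $d(z')=r(\beta)+c$ is attained by a path, then there is a bridge of type $\alpha\to_{\max(b,c)}\beta$, and (1) gives $r(\alpha)-b\ge d(z')$. In either case, $\mathbf r(z')\le\mathbf r(z)-b$.

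4. *Neither node is on a ray.* If $\mathbf r(z)=2n$, there is nothing to prove. Otherwise $\mathbf r(z)=r(\alpha)-c$ for an edge $\alpha\to_c q$ of $H^i$. Precede its witness by a connection from $i+1$ to $i$, and follow it by $\sigma_i$. This shows that $s=r(\alpha)-\max(b,c)$ is an offer of $q'$ in $H^{i+1}$.

   If $b\le c$, then $s=\mathbf r(z)\ge d(z)\ge d(z')$. So $\mathbf r(z')\le\mathbf r(z)$, and $\mathbf r(z)$ is even when $b=1$.

   If $b=1$ and $c=0$, then $\mathbf r(z)$ is odd, while $d(z)$ is at least $d(z')$ rounded up to an even number. Hence $s=\mathbf r(z)-1\ge d(z')$, and $\mathbf r(z')<\mathbf r(z)$.

Every infinite path meets the rays infinitely often, and so has an odd rank infinitely often. Thus $\mathbf r$ is odd. ∎

**Theorem 4.7.** *For every NBW $\mathcal A$ with $n$ states, $\mathcal A_{\mathcal R(\mathcal A)}$ complements $\mathcal A$ and has at most $2^n+(6\mu(\mathcal A)+12)^n$ states. It can be constructed in time $|\Sigma|\cdot(\mu(\mathcal A)+2)^{O(n)}$, without knowing $\mu(\mathcal A)$.*

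*Proof.* Correctness follows from Lemmas 2.1 and 4.6. By Lemma 4.4, the lemmas of Section 4.1 apply to every $H^X$. For each $X$ there are thus at most $(2k+5)^{|X|}$ choices of $P$. The states of $X$ have odd ranks and are not in $O$. Every other state is either unranked, or has one of at most $2k+3$ ranks and is inside or outside $O$. The size of the second stage is therefore at most
$$\sum_{X\subseteq Q}(2k+5)^{|X|}(4k+7)^{n-|X|}=(6k+12)^n.$$

To test for an edge $p\to_b q$ of $H^X$, search for its witness letter by letter. Record the set of states occupied by the disjoint quiet paths, the states of those that began in $p$ and $q$ (when these are terminals), and the state and mark of the additional path. A step is verified by bipartite matching. At the end we require that the quiet paths occupy $X$ again and have returned to the terminals among $p$ and $q$. They may permute the rest of $X$. Repeating the word a suitable number of times undoes the permutation. We place the repetitions after the additional path if $q\in X$, and before it otherwise, and extend that path along the corresponding loop.

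Hence the reachable sets $X$ and all graphs $H^X$ are computable in time $|\Sigma|\cdot2^{O(n)}$. The proof of Lemma 4.2 is an algorithm if $S$ is taken to be empty or a minimum vertex cut, as appropriate. Maximality, admissibility, and the transitions between two given states are tested in polynomial time per letter. ∎

## 5. The Dichotomy

A large Michel number does not make an individual automaton hard to complement: the automaton may, for instance, be universal. What $\mu$ determines is the cost of the hardest minor. Let $c(\mathcal A)$ be the least real number such that every minor of $\mathcal A$ with $m$ states has a complement with at most $c(\mathcal A)^m$ states.

**Corollary 5.1.** *For every NBW $\mathcal A$, we have $\mu(\mathcal A)/e\le c(\mathcal A)\le6\mu(\mathcal A)+14$.*

*Proof.* The lower bound follows from Theorem 3.4 and $k!\ge(k/e)^k$. The upper bound follows from Theorem 4.7, since $\mu$ does not increase on passing to a minor. ∎

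**Theorem 5.2.** *Let $\mathcal C$ be a class of NBWs that is closed under minors.*

1. *If $\mathcal M_k\notin\mathcal C$ for some $k$, then every $n$-state $\mathcal A\in\mathcal C$ has a complement with at most $(6k+8)^n$ states. For an arbitrary NBW $\mathcal B$, the containment $L(\mathcal B)\subseteq L(\mathcal A)$ is decidable in time $2^{O(n)}$ times a polynomial in the input size.*
2. *Otherwise, for every $n$, some $n$-state member of $\mathcal C$ has no complement with fewer than $n!$ states. If the Exponential Time Hypothesis holds, then containment in members of $\mathcal C$ is not decidable in time $2^{o(n\log n)}$ times a polynomial in the input size.*

*Proof.* In the first case $\mu\le k-1$ throughout $\mathcal C$, and Theorem 4.7 applies. In the second case, the state bound is Theorem 3.4.

For the time bound we use the following theorem of [LMS18]. Under the Exponential Time Hypothesis, one cannot decide in time $2^{o(t\log t)}$ whether a graph on $\{1,\dots,t\}^2$ has a clique with one vertex in each row. As in [BKN+18], we encode the choice of a vertex by a position in a linear order.

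Name the states of $\mathcal M_{2t+1}$ as $s_0,\dots,s_t,x_1,\dots,x_t$, and let $c_{ij}$ be the word $(s_{j-1},x_i)(x_i,s_j)$. A *block* begins with $(s_0,s_1)\cdots(s_{t-1},s_t)$. Then, for each pair of rows $i<i'$ in turn, it contains a word $c_{ij}c_{i'j'}$ such that the vertices $(i,j)$ and $(i',j')$ are adjacent. An NBW $\mathcal B$ of polynomial size accepts the infinite concatenations of blocks.

The letters of a block are acyclic iff the block uses only one vertex from each row, and then these vertices form a clique. So the clique exists iff $L(\mathcal B)\not\subseteq L(\mathcal M_{2t+1})$. ∎

## 6. Determinism in the Limit

The automaton of Theorem 4.7 guesses the positions of the rays on every level. In this section we replace these guesses by a single one, using the parameter $\kappa$ in place of $\mu$. The complement guesses a language of finite words, and then deterministically tracks its residuals. The main task is to show that there are few residuals. Throughout the section, let $k=\max(\kappa(\mathcal A),1)$.

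### 6.1. Stable Sets of Words

Fix a reachable set $X$. For $M\subseteq\Sigma^*$, let $G(M)$ be the marked graph on $X$ with an edge $x\to_b y$ whenever $x\xrightarrow{v}_b y$ for some $v\in M$. A nonempty set $B\subseteq X$ is *$M$-sustained* if, for all $v\in M$ and $y\in B$, there is an $x\in B$ with $x\xrightarrow{v}_0y$.

**Lemma 6.1.** *If an accepting component $S$ of $G(M)$ is partitioned into $M$-sustained sets $B_1,\dots,B_j$, then $j\le k$.*

*Proof.* For a finite sequence $z$ of words of $M$, a *$z$-path* is a path on their concatenation that is in $S$ at both ends and between consecutive words. Every state of $B_i$ is the end of a quiet $z$-path from $B_i$.

For each $i$ there is a sequence $z_i$ such that accepting $z_i$-paths lead from $B_i$ to all states of $S$. To see this, suppose that a sequence $z$, initially empty, works for some states, and let $y$ be another. Some $z$-path leads to $y$ from a state $y'\in S$. As $S$ is an accepting component, there is a sequence $z'$ with an accepting $z'$-path from $B_i$ to $y'$. Then $z'z$ works for $y$. It also works for the earlier states, because $B_i$ is sustained.

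Since all the sets are sustained, $z_1\cdots z_j$ works for every $i$, and so do its positive powers. Choose a power $z$ such that $z$-paths and $zz$-paths connect the same pairs of states with the same marks. In the marked graph of $z$-paths on $S$, every walk of positive length can then be replaced by an edge with the same mark.

Take a component $D$ of this graph that no edge enters from outside. It meets every $B_i$ and contains an accepting edge. Hence there is an edge $p\to_1q$ for all $p,q\in D$. Following quiet edges backwards in $D\cap B_i$, we find a quiet cycle, and thus a state with a quiet self-loop. These $j$ states, with every letter represented by the concatenation of $z$, exhibit $\mathcal M_j$ as a loose minor. ∎

Call $M$ *stable* if $G(M)$ is rejecting and each of its components is $M$-sustained. The *behavior* of a word $v$ is the pair of relations $\xrightarrow{v}_0$ and $\xrightarrow{v}_1$ on $Q$. There are finitely many behaviors, and stability depends only on which of them occur in $M$. Hence every stable set lies in a maximal one.

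**Lemma 6.2.** *There is a family $\mathcal S_X$ of at most $k^{|X|}$ maximal stable sets with the following property. If a word $e$ has a quiet loop at every state of $X$, and $G(\{e\})$ is rejecting, then some $M\in\mathcal S_X$ contains all words with the behavior of $e$.*

*Proof.* Let $N$ be the set of words that have a quiet loop at every state of $X$. Singletons are $N$-sustained, so by Lemma 6.1 the accepting components of $G(N)$ have at most $k$ states. Call an edge *internal* if both its ends lie in one component of $G(N)$.

For $\ell\colon X\to\{0,\dots,k-1\}$, let $N_\ell$ consist of the words $v\in N$ such that $\ell$ respects the internal edges of $G(\{v\})$. Every cycle of $G(N_\ell)$ consists of internal edges, so $N_\ell$ is stable. Put one maximal stable extension of each $N_\ell$ into $\mathcal S_X$. Given $e$, let $\ell(x)$ be the largest number of accepting edges on a walk from $x$ along internal edges of $G(\{e\})$. Then $\ell(x)\le k-1$, and $N_\ell$ contains all words with the behavior of $e$. ∎

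### 6.2. Counting Residuals

We need a coloring lemma for partial orders. Its proof recovers a partition from the degrees of a spanning forest, an idea familiar from triangulations of root polytopes [Pos09].

**Lemma 6.3.** *Let $Y$ be a finite set with a strict partial order $\succ$ and nonnegative weights. There is a coloring $\chi$ of $Y$ with $4096k$ colors that has the following property. Let $s\colon Y\to\mathbb N$ be monotone, meaning that $a\succ b$ implies $s(a)\ge s(b)$. Suppose that every set $s^{-1}(i)$ is an antichain or has at most $k$ colors. Then there is a set $Z\subseteq Y$ of at most half the total weight such that comparable elements of $Y\setminus Z$ differ in $s$ or in $\chi$.*

*Proof.* List $Y$ by nonincreasing weight, and let $Y_m$ consist of the first $m$ elements. For a monotone $s$, join two elements of $Y_m$ if they are comparable and have the same value under $s$. Let $\Pi_m(s)$ be the partition of $Y_m$ into the connected components of this undirected graph.

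We claim that at most $16^m$ partitions arise. For each, choose a function $s$ that gives it and a spanning forest $F$ of the graph. Record the multiset of the larger ends and the multiset of the smaller ends of the edges of $F$. There are at most $\binom{2m}{m}^2\le16^m$ records. If the forests $F$ for $s$ and $F'$ for $s'$ have the same record, then
$$\sum_{(a\succ b)\in F'}\bigl(s(a)-s(b)\bigr)=\sum_{(a\succ b)\in F}\bigl(s(a)-s(b)\bigr)=0.$$
The terms on the left are nonnegative, so they all vanish, and $\Pi_m(s')$ refines $\Pi_m(s)$. By symmetry the two partitions are equal, which proves the claim.

Choose the colors uniformly and independently. In a partition of $Y_m$, call an element a *repeat* if an earlier element of its class has the same color. Call the partition *bad* if every class has at most $k$ colors and there are more than $m/2$ repeats. Fix a partition and a set of more than $m/2$ elements, and reveal the colors in order. The probability that every class has at most $k$ colors and all these elements are repeats is at most $4096^{-m/2}=64^{-m}$. So the probability that some $\Pi_m(s)$ is bad is at most
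$$\sum_{m=1}^{|Y|}16^m\cdot2^m\cdot64^{-m}<1.$$
Fix a coloring for which none is bad.

Given $s$ as in the statement, let $Z$ consist of the elements that are comparable to an earlier element with the same value and color. Every class of $\Pi_m(s)$ has at most $k$ colors, and the elements of $Z\cap Y_m$ are repeats. Hence $|Z\cap Y_m|\le m/2$ for every $m$. As the weights are nonincreasing, summation by parts shows that $Z$ has at most half the total weight. ∎

The *residual* of $M$ after a word $u$ is $u^{-1}M=\{v\mid uv\in M\}$.

**Lemma 6.4.** *A maximal stable set $M$ has at most $8^n(8192k)^{2n}(2k+1)^n$ nonempty residuals.*

*Proof.* Call the components of $G(M)$ *cells*. For cells $C$ and $C'$, write $C\succ C'$ if $G(M)$ has an accepting path from $C$ to $C'$. This is a strict partial order.

Let $u$ have a nonempty residual. We define a marked graph $J_u$ on the disjoint union of $X$ and $Q$; the letters $x,y$ denote vertices of the first part and $q$ a vertex of the second. The graph has

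- the edges of $G(M)$,
- an edge $x\to_b q$ whenever $x\xrightarrow{u}_b q$, and
- an edge $q\to_b y$ whenever $q\xrightarrow{v}_b y$ for some $v\in u^{-1}M$.

Every path $x\to q\to y$ yields an edge of $G(M)$ with the same mark, so $J_u$ is rejecting. Let $T_u$ be the set of vertices $q$ that lie on a cycle of $J_u$. For $q\in T_u$, the component of $q$ contains exactly one cell $\tau_u(q)$, and $q$ has a quiet edge from this cell. Since cells are sustained, $\tau_u$ maps $T_u$ onto the set of cells.

Consider a nonempty set $U$ of such words with a common set $T_u=T$, and let $J_U$ be the union of their graphs. We claim the following.

**(a)** *If $J_U$ is rejecting, then all words of $U$ have the same residual.*

**(b)** *If $\chi$ is a coloring of the cells such that $\chi\circ\tau_u$ is the same for all $u\in U$, then the cells in an accepting component of $J_U$ have at most $k$ colors.*

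Let $M_U=M\cup\{uv\mid u,u'\in U,\ u'v\in M\}$. The edges of $G(M_U)$ are those of $G(M)$ and those given by the paths $x\to q\to y$ of $J_U$. So the components of $G(M_U)$ are the nonempty intersections of $X$ with the components of $J_U$, and accepting components correspond.

Merge the cells $\tau_u(q)$ and $\tau_{u'}(q)$ for all $q\in T$ and $u,u'\in U$, and call the resulting subsets of $X$ *groups*. Each group lies in one component of $J_U$. Each group is also $M_U$-sustained. For words of $M$ this is immediate, so let $u,u'\in U$, $u'v\in M$, and $y\in X$. A quiet path on $u'v$ leads to $y$ from the cell of $y$. If $q$ is its state after $u'$, then $q\in T$ and $y\in\tau_{u'}(q)$. Replacing its first part by a quiet path on $u$ from $\tau_u(q)$ to $q$ gives a quiet path on $uv$ to $y$ from the group of $y$.

If $J_U$ is rejecting, it follows that $M_U$ is stable. Then $M_U=M$ by maximality, which proves (a). A coloring as in (b) is constant on groups, so (b) follows from Lemma 6.1.

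We now split the words with nonempty residuals, in three steps, into sets to which (a) applies.

*Step 1.* Split the words according to $T_u$ and the *weights* $|\tau_u^{-1}(C)|$ of all cells $C$. The weights are positive and sum to at most $n$. This gives at most $2^n\binom{2n}{n}\le8^n$ sets.

*Step 2.* We refine each set in rounds. Along with the current set $U$, we maintain a set $Y$ of unfinished cells and a coloring $\psi$ of the finished cells, with two invariants:

- For each $q\in T$, whether $\tau_u(q)$ is finished, and its color if it is, do not depend on $u\in U$.
- Comparable finished cells in one component of $J_U$ have different colors.

Initially all cells are unfinished. In a round, let $W$ be the weight of $Y$, and let $\chi$ be the coloring of $Y$ from Lemma 6.3, with colors not used before. Split $U$ according to the values $\chi(\tau_u(q))$ for the $W$ vertices $q$ with $\tau_u(q)\in Y$.

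For each resulting set $U'$, give the components of $J_{U'}$ distinct numbers that do not increase along edges. This defines a monotone function $s$ on $Y$. A component with two comparable cells is accepting, so it has at most $k$ colors by (b), applied to $\psi\cup\chi$. Lemma 6.3 therefore gives a set $Z\subseteq Y$. Split $U'$ according to $\tau_u^{-1}(Z)$, extend $\psi$ by $\chi$ on $Y\setminus Z$, and continue with $Z$ in place of $Y$. The invariants are preserved, since components can only shrink when $U$ does.

A round splits a set into at most $(8192k)^W$ parts and at least halves $W$. Thus Step 2 multiplies the number of sets by at most $(8192k)^{2n}$, and ends with all cells finished. By (b) and the invariants, no component of $J_U$ then contains a chain of more than $k$ cells.

*Step 3.* Fix a set $U$ obtained in Step 2. Call an edge *internal* if both its ends lie in one component of $J_U$. Let $P$ consist of the internal edges of $G(M)$, so that $r_P\le2k-1$. For $u\in U$, let $f_u$ agree with $r_P$ on $X$. Let $f_u(q)$ be the largest value $r_P(y)+c$ over the internal edges $q\to_c y$ of $J_u$, or $0$ if there is none.

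The function $f_u$ respects all internal edges of $J_u$. This is clear except for an edge $x\to_b q$ with $f_u(q)=r_P(y)+c>0$. In that case $x\to_{\max(b,c)}y$ is in $P$, and (1) gives $f_u(x)\ge f_u(q)+b$.

Split $U$ according to $f_u$, into at most $(2k+1)^n$ sets $U'$. Every cycle of $J_{U'}$ consists of internal edges, all respected by one function. So $J_{U'}$ is rejecting, and (a) applies. ∎

### 6.3. Complementing With Residuals

**Theorem 6.5.** *There is a constant $c$ such that every NBW $\mathcal A$ with $n$ states has a complement that is deterministic in the limit and has at most $\bigl(c(\kappa(\mathcal A)+1)\bigr)^{4n}$ states.*

*Proof.* Let $X$ be reachable, let $M\in\mathcal S_X$, and write $r=r_{G(M)}$. For a nonempty residual $L$ of $M$ and a state $q$, define
$$g_L(q)=\max\{\,r(y)+b\mid y\in X,\ v\in L,\ q\xrightarrow{v}_b y\,\},$$
where the maximum of the empty set is $0$. Suppose that $L'=\sigma^{-1}L$ is nonempty. For a transition $\langle q,\sigma,b,q'\rangle$ we have $g_L(q)\ge g_{L'}(q')$. If $b=1$, this remains true when the right side is rounded up to an even number. So for every $S\subseteq Q$, the restriction of $g_{L'}$ to $\rho(S,\sigma)$ follows the restriction of $g_L$ to $S$.

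The first stage of the complement is the subset construction. On any transition, it may guess $X$ and $M\in\mathcal S_X$ and enter the second stage with $L=M$ and $O=\emptyset$. A state of the second stage is a tuple $\langle X,M,L,S,O\rangle$ with $O\subseteq S$, where $S$ is the current subset. On $\sigma$, the automaton replaces $L$ by $\sigma^{-1}L$, blocking if this is empty. It replaces $S$ by $\rho(S,\sigma)$, and updates $O$ by the cut-point rule for the level rankings just described. The states with $O=\emptyset$ are accepting.

The second stage is deterministic. By Lemma 2.1, only words outside $L(\mathcal A)$ are accepted. By Lemmas 6.2 and 6.4, the number of states is at most
$$2^n+(k+1)^n\cdot8^n(8192k)^{2n}(2k+1)^n\cdot3^n,$$
which is within the stated bound.

Now let $w\notin L(\mathcal A)$. By Ramsey's theorem, as in [Büc62], we can write $w=xe_1e_2\cdots$, with nonempty factors, so that all products $e_i\cdots e_j$ have the same behavior. After absorbing one factor into $x$, the set $R$ of reached states is the same at all boundaries between factors. Let $X$ consist of the states of $R$ that have a loop on $e_1$. Since $w$ is rejected, $G(\{e_1\})$ is rejecting and these loops are quiet. By Lemma 6.2, some $M\in\mathcal S_X$ contains all the words $e_1\cdots e_i$. The run that guesses $X$ and $M$ on completing $x$ therefore never blocks.

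Every infinite path of the run DAG visits some state $p$ at infinitely many boundaries, and then $p\in X$. Let $L=(e_1\cdots e_i)^{-1}M$ with $i\ge1$. The empty word is in $L$, so $g_L(p)\ge r(p)$. Conversely, a path $p\xrightarrow{v}_b y$ with $v\in L$ and $y\in X$, preceded by the quiet loop on $e_1\cdots e_i$, gives an edge $p\to_b y$ of $G(M)$. By (1), $g_L(p)\le r(p)$. Thus the path has the odd rank $r(p)$ infinitely often. The ranking is odd, and the run is accepting by Lemma 2.1. ∎

By Theorem 3.4, the bound $(\kappa+2)^{O(n)}$ is optimal up to the constant in the exponent as $\kappa$ grows. The two theorems also give the following.

**Corollary 6.6.** *For a class of NBWs that is closed under loose minors, the following are equivalent: it omits some $\mathcal M_k$; its members have complements with $2^{O(n)}$ states; its members have deterministic-in-the-limit complements with $2^{O(n)}$ states.*

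## 7. Discussion

We have shown that Michel's lower bound has a converse. An $n$-state automaton whose complements need $b^n$ states contains a Michel automaton with at least $(b-14)/6$ states as a minor. For minor-closed classes, this settles when complementation costs only $2^{O(n)}$ states, and one restriction of the rank-based construction attains that cost for all such classes. On the previously studied classes, the specialized constructions retain better constants: bases such as $3$ and $4$, where Theorem 4.7 gives $12$.

Our result on determinism in the limit is weaker in two respects. It uses $\kappa$ rather than $\mu$, and so gives no $2^{O(n)}$ bound for the planar automata of Example 3.3. It also bounds only the number of states, and not the time needed to find the stable sets. We do not know whether a bounded Michel number suffices for deterministic-in-the-limit complements with $2^{O(n)}$ states.

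Determinization has further obstructions. Semi-deterministic automata have $\kappa=0$, yet their translation to deterministic parity automata can require $2^{\Omega(n\log n)}$ states [Löd99, EKRS17]. It would be interesting to know which minors must be excluded for that translation to cost only $2^{O(n)}$ states.
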